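\documentclass[a4paper]{amsart}
\usepackage{a4,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\hh}{\mathsf h}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\Var}{\operatorname{Var}}

\title[Sharp convergence conditions for finite mean field games]{Sharp convergence conditions for an entropy-regularized approximation of deterministic mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

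\begin{abstract}
Gianatti and Silva approximate deterministic mean field games with control-affine dynamics by finite games which depend on a time step $\Delta t$, a space step $\Delta x$, an entropy weight $\eps$, and a bound on the controls. They prove convergence when $\Delta x+\eps|\log\Delta x|=o(\Delta t)$. We ask for which vanishing parameters the scheme converges. With a large fixed bound, it converges for all admissible data if and only if $\Delta x+\eps=o(\Delta t)$. We then let the bound grow faster than $1+(\Delta x+\eps)/\Delta t$. We consider dynamics whose control matrix has an identity block, and running costs $L(a)+f(t,x,\mu)$ with $L$ convex, of class $C^1$, and of power growth. If $L$ is not quadratic, the same condition characterizes convergence for all choices of the remaining data. If $L$ is quadratic, the necessary and sufficient condition is $\Delta x^2=o(\Delta t(\Delta t+\eps))$, so that a large entropy term repairs a grid which is too coarse. The dichotomy rests on a rigidity theorem: for $L$ as above, and in any dimension, the Laplace transform of $e^{-L}$ is proportional to $e^{L^*}$ only if $L$ is quadratic.
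\end{abstract}

\maketitle

{\small
\noindent{\bf AMS-Subject Classification:} 49N80, 91A16, 65M12, 35J96, 60F10.\\[0.5ex]
\noindent{\bf Keywords:} Deterministic mean field games, Lagrangian equilibrium, entropy regularization, inverse CFL condition, J\"orgens--Calabi--Pogorelov theorem.}

\section{Introduction}

The theory of Mean Field Games (MFGs), which goes back to \cite{HMC,LL}, studies equilibria of differential games with a continuum of identical agents. In the deterministic games considered here, an agent who anticipates the evolution $m(\cdot)$ of the population minimizes
\begin{equation}\label{oc}
\int_0^T\ell(t,\alpha(t),\gamma(t),m(t))\,\dd t+g(\gamma(T),m(T)),\quad\text{where}\quad\dot\gamma=A(t,\gamma)+B(t,\gamma)\alpha .
\end{equation}
A Lagrangian equilibrium is a probability measure on paths which is concentrated on the minimizers of \eqref{oc} and has $m(\cdot)$ as its time marginals.

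Numerical methods for first order MFGs include semi-Lagrangian schemes \cite{CS,CC}, Lagrange--Galerkin schemes \cite{CSZ}, and methods for displacement monotone games \cite{MO}. Hadikhanloo and Silva \cite{HS} proposed instead to approximate the game by a finite MFG, in the sense of \cite{GMS}. The agents jump between the nodes of a grid of size $\Delta x$ at intervals $\Delta t$, and an entropy term of weight $\eps$ makes their best response unique. Gianatti and Silva \cite{GS} extended this construction to \eqref{oc}. Later versions cover data with polynomial growth \cite{GSZ} and state constraints \cite{SC}. The convergence theorems in \cite{HS,GS} assume that
\begin{equation}\label{old}
\Delta x=o(\Delta t)\quad\text{and}\quad\eps|\log\Delta x|=o(\Delta t).
\end{equation}
The first requirement is an inverse CFL condition, which makes the available velocities, multiples of $\Delta x/\Delta t$, asymptotically dense. The second one makes the total entropy cost negligible. Thus the grid and the entropy are treated as two separate sources of error. We know of no converse result for these schemes.

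In this work we ask exactly when the scheme of \cite{GS} converges, and in particular whether the two errors can compensate each other. In \cite{GS} the controls are truncated at a fixed level. In that case there is no compensation: Theorem~\ref{thm:fixed} shows that convergence for all admissible data is equivalent to
\begin{equation}\label{cold}
\Delta x+\eps=o(\Delta t).
\end{equation}
The answer changes when the truncation is pushed to infinity fast enough. Suppose that $\ell=L(a)+f(t,x,\mu)$, with $L$ convex, $C^1$, and of power growth, and that the first rows of $B$ form the identity matrix. Our main result, Theorem~\ref{thm:main}, characterizes the vanishing parameters for which the scheme converges whatever the remaining data. If $L$ is not a quadratic polynomial, the condition is again \eqref{cold}. If it is, the condition is
\begin{equation}\label{hot}
\Delta x^2=o\big(\Delta t\,(\Delta t+\eps)\big).
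\end{equation}
For example, with a quadratic $L$ and $\Delta x=\Delta t$, the velocities in the controlled directions are integer vectors. The scheme then converges for all data when $\Delta t\ll\eps\ll1$, and it fails to do so when $\eps$ is as small as in \eqref{old}.

The hardest regime to exclude is $\eps=\tau\Delta t$ with $\tau>0$ fixed and $\Delta x=o(\Delta t)$. There the scheme converges to a game in which the Legendre transform $L^*$ is replaced by $\tau\log\int e^{(q\cdot a-L(a))/\tau}\dd a$, and one has to decide when these two functions differ by a constant. If this happened for all small $\tau$, Laplace's method would lead to the equation $\det D^2L=\text{const}$, and the J\"orgens--Calabi--Pogorelov theorem would apply. Theorem~\ref{thm:rigid} shows that, under power growth, a single $\tau$ already forces $L$ to be quadratic. In other words, among such densities $e^{-L}$, only the Gaussians have the property that every exponential tilt has its mean at its mode. We are not aware of this statement in the literature. The exactness of saddlepoint approximations \cite{Dan} is a related but different question.

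Several ingredients come from earlier work. The softened Hamiltonian above is that of exploratory control, where it is known to leave the mean optimal control of linear-quadratic problems unchanged \cite{WZZ}. The relation between entropy, quadratic costs, and viscosity is used for variational MFGs in \cite{BCDN}. For the entropic JKO scheme in continuous space, a logarithmic condition from \cite{CDPS} was replaced by the sharp scaling in \cite{BHS}. The fact that a wide Gaussian hides a lattice is the idea behind the smoothing parameter of \cite{MR}. Our compactness argument follows the weak convergence approach to large deviations \cite{DE}.

Section~\ref{sec:prel} lists the assumptions and Section~\ref{sec:scheme} recalls the scheme. Section~\ref{sec:ham} studies its Hamiltonian. The convergence theorems are stated and proved in Section~\ref{sec:conv}. The Appendix contains the proof of the rigidity theorem.

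\section{Preliminaries}\label{sec:prel}

We write $|\cdot|$ for the Euclidean norm, $\cU_R=[-R,R]^r$, and $\cU_\infty=\RR^r$. The set $\cP_1(X)$ of probability measures with finite first moment on a metric space $X$ carries the Monge--Kantorovich distance $d_1$. We set $\Gamma=C([0,T];\RR^d)$ and $e_t(\gamma)=\gamma(t)$. For a probability measure $\pi$ on $\RR^r$, $\mean(\pi)$ is its barycenter and $\Var(\pi)$ is the trace of its covariance matrix. The letters $c$ and $C$ denote positive constants which may change from line to line.

\subsection{Assumptions and Lagrangian equilibria}
Let $1\le r\le d$ and $p\in(1,\infty)$. States belong to $\RR^d$ and controls to $\RR^r$. We write $x=(\mathrm x_1,\mathrm x_2)\in\RR^r\times\RR^{d-r}$, and we split the rows of $A$ and $B$ in the same way into $A_1,A_2$ and $B_1,B_2$. The following assumptions are those of \cite{GS}.

\begin{itemize}
\item[{\bf(H1)}] The function $\ell\colon[0,T]\times\RR^r\times\RR^d\times\cP_1(\RR^d)\to\RR$ is continuous, and it is convex and $C^1$ in $a$. For some positive constants,
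\begin{gather*}
\underline\ell|a|^p-C_\ell\le\ell(t,a,x,\mu)\le\overline\ell|a|^p+C_\ell,\\
|\ell(t,a,x,\mu)-\ell(t,a,y,\mu)|\le C_\ell(1+|a|^p)|x-y|.
\end{gather*}
\item[{\bf(H2)}] The function $g$ is continuous, bounded from below, and Lipschitz in $x$, uniformly in $\mu$.
\item[{\bf(H3)}] The functions $A$ and $B$ are continuous and Lipschitz in $x$, uniformly in $t$. Moreover, $B$ is bounded and $B_1(t,x)$ is invertible for all $(t,x)$.
\item[{\bf(H4)}] The initial distribution $m_0$ has compact support.
\end{itemize}

Our main result concerns data with the following structure.

\begin{itemize}
\item[{\bf(S)}] $B_1$ is the identity matrix and $\ell=L(a)+f(t,x,\mu)$. The function $f$ is continuous, bounded, and uniformly Lipschitz in $x$. The function $L$ is convex, $C^1$, and
\begin{equation}\label{growth}
\underline\ell|a|^p-C\le L(a)\le\overline\ell|a|^p+C.
\end{equation}
\end{itemize}

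We set $H(q)=L^*(q)=\sup_a\{q\cdot a-L(a)\}$. This function is finite, and it is strictly convex because $L$ is differentiable. We call $L$ \emph{quadratic} if it is a polynomial of degree two. No monotonicity of the couplings is assumed.

Let $R\in(0,\infty]$. A measure $\xi\in\cP_1(\Gamma)$ with $e_0\sharp\xi=m_0$ is an \emph{equilibrium of the game} $(\ell,\cU_R)$ if $\xi$-a.e. path minimizes \eqref{oc}, with $m(t)=e_t\sharp\xi$, among the trajectories which have the same initial point and a control in $L^p([0,T];\cU_R)$. The \emph{Lagrangian equilibria} are the equilibria of $(\ell,\cU_\infty)$.

\begin{remark}\label{rem:C}
It is shown in \cite[Section 3.1]{GS} that the optimal controls of the Euler discretization of \eqref{oc} take values in $\cU_{\widehat C}$, where $\widehat C$ does not depend on $m$, the initial point, or the time step. It is also shown there that the optimal values converge to the value of \eqref{oc}. Viewed as step functions, these controls therefore form a minimizing sequence for \eqref{oc}. Hence, for $R\ge\widehat C$, every equilibrium of $(\ell,\cU_R)$ is a Lagrangian equilibrium.
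\end{remark}

\section{The finite MFG problem}\label{sec:scheme}

Let $\Delta t=T/N$, $t_k=k\Delta t$, and let $\Delta x$, $\eps$, $R$ be positive numbers. We use the ratios
\[
\lambda=\frac{\Delta x}{\Delta t},\qquad\tau=\frac{\eps}{\Delta t},\qquad\sigma^2=\frac{\tau}{\lambda^2}=\frac{\eps\Delta t}{\Delta x^2}.
\]
Thus \eqref{cold} means that $\lambda+\tau\to0$, and \eqref{hot} means that $\lambda^2/(1+\tau)\to0$.

At time $t_k$, an agent at $x\in\Delta x\,\ZZ^d$ chooses a control in
\[
\cA_k(x)=\{a\in\cU_R\;|\;A_1(t_k,x)+B_1(t_k,x)a\in\lambda\ZZ^r\}.
\]
The first $r$ coordinates of $y=x+\Delta t\,(A(t_k,x)+B(t_k,x)a)$ then lie on the grid. The others are rounded at random to a vertex of the cell which contains them, with the weights of multilinear interpolation. The resulting node $Y_k(x,a)$ has mean $y$ and lies within $\sqrt d\,\Delta x$ of $y$.

Let $M_0$ be the image of $m_0$ by a projection onto a nearest node, let $\cS_0$ be its support, and let $\cS_k$ be the finite set of nodes which can be reached from $\cS_0$ in $k$ steps. Given probability measures $M_k$ on $\cS_k$, set $V_N=g(\cdot,M_N)$ and
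\begin{equation}\label{dpp}
V_k(x)=\min_{\pi}\sum_{a\in\cA_k(x)}\pi(a)\Big[\Delta t\,\ell(t_k,a,x,M_k)+\EE V_{k+1}(Y_k(x,a))+\eps\log\pi(a)\Big],
\end{equation}
where $\pi$ ranges over the probability measures on $\cA_k(x)$. The minimizers are unique and define a Markov chain $(X_k)$ with initial law $M_0$. The family $(M_k)$ is a \emph{discrete equilibrium} if $X_k$ has law $M_k$ for every $k$. This is the scheme of \cite[Section 4]{GS}, written in terms of controls. A discrete equilibrium exists by Brouwer's theorem \cite[Proposition 4.1]{GS}, provided that the sets $\cA_k(x)$ are nonempty, which will eventually be the case along all the sequences we use.

From now on we consider parameters $(\Delta t_n,\Delta x_n,\eps_n,R_n)$ such that
\begin{equation}\label{vanish}
\Delta t_n\to0,\qquad\Delta x_n\to0,\qquad\eps_n\to0,
\end{equation}
and we often omit the index $n$. Let $\xi^n$ be the law of the piecewise affine interpolation of the chain associated with a discrete equilibrium. We say that \emph{the scheme converges to the game} $(\bar\ell,\cU)$ if, for any choice of discrete equilibria, $(\xi^n)$ is narrowly relatively compact and all its accumulation points are equilibria of that game. We simply say that \emph{the scheme converges} if this holds for $(\ell,\cU_\infty)$. It is enough to check that every subsequence has a further subsequence with this property.

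\section{Approximation of the Hamiltonian}\label{sec:ham}

In this section $L$ is as in {\bf(S)}. Under that assumption, $\cA_k(x)=(z+\lambda\ZZ^r)\cap\cU_R$ with $z=-A_1(t_k,x)$. For $q,z\in\RR^r$, define
\[
\hh(q,z)=\tau\log\Big(\lambda^r\sum_{a\in z+\lambda\ZZ^r}e^{(q\cdot a-L(a))/\tau}\Big),
\]
and let $\pi_{q,z}$ be the probability measure on $z+\lambda\ZZ^r$ proportional to the terms of this sum. Its mean is $\nabla_q\hh$ and its covariance matrix is $\tau D^2_q\hh$. We write $\hh^R$ and $\pi^R_{q,z}$ when the sum is restricted to $\cU_R$. Fix $\beta\in(1/p,1)$.

\begin{lemma}\label{lem:tail}
As $R/(1+\lambda+\tau^\beta)\to\infty$, we have
\[
\sum_{a\notin\cU_R}(1+\tau+|a|)\,\pi_{q,z}(a)\to0\quad\text{and}\quad0\le\hh(q,z)-\hh^R(q,z)\to0,
\]
uniformly with respect to $\lambda$, $\tau$, $z$, and to $q$ in a bounded set.
\end{lemma}

\begin{proof}
Set $s=1+\lambda+\tau^\beta$. For $j\ge1$, the cube $\cU_{js}$ contains between $(js/\lambda)^r$ and $(3js/\lambda)^r$ points of the lattice. By \eqref{growth}, for $j$ larger than a constant, a point outside $\cU_{js}$ has at most $e^{-cj^ps^p/\tau}$ times the mass of any point of $\cU_s$. Since $\tau\le s^{1/\beta}$, the sum in the statement is bounded by
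\[
C\sum_{j\ge R/s-1}j^{r+1}s^{1/\beta}\exp\big(-cj^ps^{p-1/\beta}\big).
\]
This tends to zero uniformly in $s\ge1$, because $2j^ps^{p-1/\beta}\ge j^p+s^{p-1/\beta}$ and $p>1/\beta$. The second assertion follows from $\hh-\hh^R=-\tau\log\pi_{q,z}(\cU_R)$.
\end{proof}

\subsection{Quadratic costs}
Suppose that $L$ is quadratic, with Hessian $Q>0$, and set
\[
\vartheta_\sigma(y)=\sum_{j\in\ZZ^r}e^{-2\pi^2\sigma^2j\cdot Q^{-1}j}\cos(2\pi j\cdot y),\qquad\psi(w)=\tau\log\frac{\vartheta_\sigma(w/\lambda)}{\vartheta_\sigma(0)} .
\]

\begin{lemma}\label{lem:poisson}
There is a number $\mathsf c$, independent of $(q,z)$, such that
\begin{equation}\label{poisson}
\hh(q,z)=H(q)+\mathsf c+\psi(\nabla H(q)-z).
\end{equation}
Moreover, $\psi\le0$, $\psi(0)=0$, $\nabla\psi(0)=0$, and $\sup|D^2\psi|\le C\sigma^2e^{-c\sigma^2}$ for $\sigma$ large.
\end{lemma}

\begin{proof}
We have $q\cdot a-L(a)=H(q)-\frac12(a-\nabla H(q))\cdot Q(a-\nabla H(q))$. Poisson's summation formula gives
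\[
\lambda^r\sum_{j\in\ZZ^r}e^{-(\lambda j-w)\cdot Q(\lambda j-w)/(2\tau)}=(2\pi\tau)^{r/2}(\det Q)^{-1/2}\,\vartheta_\sigma(w/\lambda),
\]
which proves that $\vartheta_\sigma>0$ and that \eqref{poisson} holds. The function $\vartheta_\sigma$ is maximal at $0$. Finally, $D^2\psi(w)=\sigma^2(D^2\log\vartheta_\sigma)(w/\lambda)$, and $\|\vartheta_\sigma-1\|_{C^2}\le Ce^{-c\sigma^2}$ for $\sigma\ge1$.
\end{proof}

\subsection{General costs}
For $\tau>0$, set
\[
H_\tau(q)=\tau\log\int_{\RR^r}e^{(q\cdot a-L(a))/\tau}\dd a\quad\text{and}\quad L_\tau=H_\tau^* .
\]
The function $H_\tau$ is smooth and strictly convex. With $p'=p/(p-1)$, it satisfies $c|q|^{p'}-C\le H_\tau(q)\le C(1+|q|^{p'})$. The upper bound follows from Young's inequality, and the lower one by integrating over a unit ball centered at a small multiple of $|q|^{p'-2}q$. Hence $L_\tau$ has the properties required of $L$ in {\bf(S)}.

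If $\lambda_n\to0$ and $\tau_n\to\tau_\infty\in(0,\infty)$, then dominated convergence of Riemann sums gives, for every $q$ and uniformly in $z$,
\begin{equation}\label{riemann}
\hh_n(q,z)\to H_{\tau_\infty}(q),\qquad\mean(\pi_{q,z})\to\nabla H_{\tau_\infty}(q),\qquad\Var(\pi_{q,z})=O(1).
\end{equation}
The next result is proved in the Appendix.

\begin{theorem}\label{thm:rigid}
Let $L\colon\RR^r\to\RR$ be a convex function which satisfies \eqref{growth} for some $p>1$. If $H_\tau-H$ is constant for one value of $\tau>0$, then $L$ is quadratic.
\end{theorem}

It allows us to decide when $\hh$ can approximate $H$ up to constants.

\begin{proposition}\label{prop:class}
Assume that
\begin{equation}\label{consistent}
\hh_n(q,z)-\hh_n(0,z)\to H(q)-H(0)\quad\text{for all }q,z\in\RR^r .
\end{equation}
Then \eqref{hot} holds. If $L$ is not quadratic, then \eqref{cold} holds.
\end{proposition}

\begin{proof}
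Consider a subsequence along which $\lambda_n\to\lambda_\infty$, $\tau_n\to\tau_\infty$, and $\lambda_n/\tau_n$ converges, with limits in $[0,\infty]$. It suffices to show that, unless $\lambda_\infty=\tau_\infty=0$, the function $L$ is quadratic and $\sigma_n\to\infty$. There are five cases.

\smallskip\noindent{\it Case 1: $\lambda_\infty\in(0,\infty)$ and $\tau_\infty=0$.}
Then $\hh_n(q,0)\to\max\{q\cdot a-L(a)\,|\,a\in\lambda_\infty\ZZ^r\}$. This function is locally piecewise affine, whereas $H$ is strictly convex. This contradicts \eqref{consistent}.

\smallskip\noindent{\it Case 2: $\lambda_\infty,\tau_\infty\in(0,\infty)$.}
By \eqref{consistent}, the probability measures proportional to $e^{-L/\tau_\infty}$ on the lattices $z+\lambda_\infty\ZZ^r$ all have the same Laplace transform. This is impossible, since two of these lattices are disjoint.

\smallskip\noindent{\it Case 3: $\lambda_\infty=0$ and $\tau_\infty\in(0,\infty)$.}
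Here $\sigma_n\to\infty$, and $L$ is quadratic by \eqref{riemann} and Theorem~\ref{thm:rigid}.

\smallskip\noindent{\it Case 4: $\lambda_\infty=\infty$ and $\tau_n=O(\lambda_n)$.}
By \eqref{growth},
\[
0\le\tau\log\sum_{a\in\lambda\ZZ^r}e^{(q\cdot a-L(a)+L(0))/\tau}\le C\lambda\sum_{j\in\ZZ^r\setminus\{0\}}e^{-c\lambda^{p-1}|j|^p}\to0 .
\]
Thus \eqref{consistent} would make $H$ constant, which is false.

\smallskip\noindent{\it Case 5: $\tau_\infty=\infty$ and $\lambda_n/\tau_n\to0$.}
Choose $R'_n$ with $1+\lambda_n+\tau_n^\beta\ll R'_n\ll\tau_n$. By Lemma~\ref{lem:tail}, \eqref{consistent} also holds for $\hh_n^{R'_n}$. Fix $q$ and a unit vector $v$, and set $\varphi_n(s)=\hh_n^{R'_n}(q+sv,0)$. Then $\tau\varphi_n''$ and $\tau^2\varphi_n'''$ are the second and third central moments of a random variable bounded by $\sqrt rR'_n$. Hence $|\varphi_n'''|\le C(R'_n/\tau_n)\varphi_n''$, and so $\varphi_n''(s)=(1+o(1))\varphi_n''(0)$ locally uniformly in $s$. Passing to the limit in second differences, we find that $s\mapsto H(q+sv)$ is a polynomial of degree at most two. Since this holds on every line, $H$ and $L$ are quadratic.

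It remains to exclude that $\sigma_n\to\sigma_\infty<\infty$ along a subsequence. Set $b=\nabla L(0)$, so that $\nabla H(b)=0$. By \eqref{poisson} and \eqref{consistent}, $\psi_n(w)\to0$ for every $w$. If $\sigma_\infty>0$, then $\lambda_n\to\infty$ and, for $w\ne0$, Taylor's formula gives
\[
\psi_n(w)\to\frac{\sigma_\infty^2}{2\vartheta_{\sigma_\infty}(0)}\,w\cdot D^2\vartheta_{\sigma_\infty}(0)w<0,
\]
a contradiction. If $\sigma_\infty=0$, we use the symmetry of $\pi_{b,0}$, the inequality $\cosh u-1\le u^2e^{|u|}$, and $\lambda\le\tau$. They give
\begin{align*}
\hh_n(b+q,0)-\hh_n(b,0)&=\tau\log\sum_a\pi_{b,0}(a)\cosh(q\cdot a/\tau)\\
&\le\sigma^{-2}\sum_{j\in\ZZ^r}(q\cdot j)^2e^{|q\cdot j|}e^{-j\cdot Qj/(2\sigma^2)}\to0 .
\end{align*}
This contradicts \eqref{consistent}, because $H(b+q)-H(b)=\frac12q\cdot Q^{-1}q$.
\end{proof}

\section{Convergence of solutions to the finite MFG problem}\label{sec:conv}

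Recall that \eqref{vanish} is in force. We begin with a fixed truncation, as in \cite{GS}.

\begin{theorem}\label{thm:fixed}
Let $R_n=R<\infty$ for all $n$.
\begin{enumerate}[{\rm(i)}]
\item If {\bf(H1)}--{\bf(H4)} and \eqref{cold} hold and $R\ge\widehat C$, then the scheme converges.
\item If \eqref{cold} fails and $R\ge1$, then there is $q\in(-1,1)$ such that the scheme does not converge for the data $d=r=1$, $A=0$, $B=1$, $\ell=a^2/2$, $m_0=\delta_0$, and $g(x)=-q\max\{-RT,\min\{x,RT\}\}$.
\end{enumerate}
\end{theorem}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Fix $T$, $d$, $r$, and a function $L$ as in {\bf(S)}. Assume that
\begin{equation}\label{R}
R_n/(1+\lambda_n+\tau_n)\to\infty .
\end{equation}
Let $\mathcal D$ be the set of data which satisfy {\bf(H1)}--{\bf(H4)} and {\bf(S)} with this $L$.
\begin{enumerate}[{\rm(i)}]
\item If $L$ is quadratic, the scheme converges for all data in $\mathcal D$ if and only if $\Delta x_n^2=o(\Delta t_n(\Delta t_n+\eps_n))$.
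\item If $L$ is not quadratic, the scheme converges for all data in $\mathcal D$ if and only if $\Delta x_n+\eps_n=o(\Delta t_n)$.
\item If $\Delta x_n=o(\Delta t_n)$ and $\eps_n/\Delta t_n\to\tau_\infty\in(0,\infty)$, then for all data in $\mathcal D$ the scheme converges to the game $(L_{\tau_\infty}+f,\cU_\infty)$.
\end{enumerate}
\end{theorem}

\begin{remark}
{\rm(i)} For quadratic $L$, every grid with $\Delta x^2=o(\Delta t)$ can be used, for instance with $\eps=\Delta x/\sqrt{\Delta t}$, although no interpolation is made in the first $r$ variables. Condition \eqref{R} only asks that the radius $R\Delta t$ of the stencil be large compared with $\Delta t+\Delta x+\eps$.

{\rm(ii)} The tests in \cite[Section 6]{GS} use $L(a)=a^2/2$, $\Delta t=1/30$, $\Delta x=1/150$, and $\eps=0.002$, so that $\sigma^2=3/2$. Without entropy, the lattice would perturb the Hamiltonian by up to $\lambda^2/8=5\cdot10^{-3}$. With this value of $\eps$, and apart from the truncation, \eqref{poisson} shows that the perturbation is constant up to $10^{-13}$.

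{\rm(iii)} If $B_1$ depends on $x$, the set $\cA_k(x)$ has density $|\det B_1(t_k,x)|/\lambda^r$, so the entropy term can favor some positions over others. This is the reason for the condition on $B_1$ in {\bf(S)}. We do not treat growing truncations for such dynamics.
\end{remark}

\subsection{Proofs of Theorems \ref{thm:fixed} and \ref{thm:main}}
We first establish a criterion for convergence. The value functions may diverge, so we renormalize them by constants $c_n$, which do not affect the agents' choices. Fix discrete equilibria $(M_k)=(M_k^n)$. For $k<N$, $x\in\cS_k$, and $a\in\cA_k(x)$, let $w(a)=e^{-(c_n+\ell(t_k,a,x,M_k))/\tau}$, and define
\[
F_{k,x}(\pi)=\tau\sum_a\pi(a)\log\frac{\pi(a)}{w(a)},\qquad h_{k,x}(q)=\tau\log\sum_aw(a)e^{q\cdot a/\tau}.
\]
By \eqref{dpp}, $V_0(x)+Tc_n$ is the minimum of $\EE[\Delta t\sum_kF_{k,X_k}(\pi_{k,X_k})+g(X_N,M_N)]$ over all policies $(\pi_{k,y})$, for the chain started at $x$. For every function $\phi$, Jensen's inequality gives
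\begin{equation}\label{gibbs}
\sum_a\pi(a)\phi(a)\le F_{k,x}(\pi)+\tau\log\sum_aw(a)e^{\phi(a)/\tau},
\end{equation}
with equality when $\pi$ is proportional to $we^{\phi/\tau}$.

\begin{proposition}\label{prop:crit}
Assume {\bf(H1)}--{\bf(H4)} and $\Delta x_n^2=o(\Delta t_n)$. Let $\bar\ell$ satisfy {\bf(H1)}, let $\cU=\cU_{\bar R}$ with $\bar R\in(0,\infty]$, and set $\bar h(t,q,x,\mu)=\sup_{a\in\cU}\{q\cdot a-\bar\ell(t,a,x,\mu)\}$. Suppose that the following hold for some constants $c_n$, with terms $o(1)$ that are uniform in $k$ and $x\in\cS_k$.
\begin{itemize}
\item[{\bf(C1)}] For every $q\in\RR^r$, $h_{k,x}(q)\le\bar h(t_k,q,x,M_k)+o(1)$.
\item[{\bf(C2)}] For every $a$ in the interior of $\cU$, there are probability measures $\pi^a_{k,x}$ on $\cA_k(x)$ with
\begin{gather*}
|\mean(\pi^a_{k,x})-a|\le o(1)(1+|x|),\qquad\Delta t\Var(\pi^a_{k,x})=o(1),\\
F_{k,x}(\pi^a_{k,x})\le\bar\ell(t_k,a,x,M_k)+o(1)(1+|x|^2).
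\end{gather*}
\end{itemize}
Then the scheme converges to the game $(\bar\ell,\cU)$.
\end{proposition}

\begin{proof}
Adding the same constant to $\bar\ell$ and to $c_n$, we may assume that $\bar\ell\ge2$. For $n$ large, {\bf(C1)} then gives $h_{k,x}(0)\le-1$. Hence $\sum_aw(a)\le1$ and, by \eqref{gibbs}, $F_{k,x}\ge1$.

\smallskip\noindent{\it Step 1: competitors.}
Let $\alpha$ be a step function with values in the interior of $\cU$, and let $\gamma^{x,\alpha}$ be its trajectory from $x\in\cS_0$. Consider the chain $\tilde X$ which starts at $x$ and uses the policy $\pi_{k,\cdot}^{\alpha(t_k)}$. Its drift differs from $A+B\alpha(t_k)$ by $o(1)(1+|\tilde X_k|)$. Its increments have conditional variance at most $C(\Delta t^2\Var(\pi_{k,\tilde X_k}^{\alpha(t_k)})+\Delta x^2)=o(\Delta t)$. By the inequalities of Doob and Gr\"onwall, $\EE\max_k|\tilde X_k-\gamma^{x,\alpha}(t_k)|^2\to0$. The Lipschitz continuity of $\bar\ell$ and $g$ in the state then gives, uniformly in $x\in\cS_0$,
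\begin{equation}\label{upper}
V_0(x)+Tc_n\le\Delta t\sum_{k<N}\bar\ell\big(t_k,\alpha(t_k),\gamma^{x,\alpha}(t_k),M_k\big)+g(\gamma^{x,\alpha}(T),M_N)+o(1).
\end{equation}

\smallskip\noindent{\it Step 2: the noise in the equilibrium chain.}
Let $(X_k)$ be the equilibrium chain and let $a_k$ be its random control at step $k$. Let $\pi_k$ be the law of $a_k$ given $X_k$, and set $\bar a_k=\mean(\pi_k)$, $F_k=F_{k,X_k}(\pi_k)$, and $\Theta=\Delta t\sum_kF_k\ge T$. Define the martingale $Z$ by
\begin{equation}\label{doob}
X_k=X_0+\Delta t\sum_{j<k}\big(A(t_j,X_j)+B(t_j,X_j)\bar a_j\big)+Z_k,
\end{equation}
and set $Z^*=\max_k|Z_k|$. We claim that
\begin{equation}\label{noise}
\EE Z^*=o(1)\,\EE\Theta .
\end{equation}

Fix $\rho\ge1$. By {\bf(C1)}, there is $C_\rho>0$ such that, for $n$ large, $h_{k,x}(q)\le C_\rho$ whenever $q$ is $\pm\rho$ or $\pm2\rho$ times a coordinate vector. Set $\theta=\sqrt{\Delta t+\eps}/\Delta t$, so that $\theta\Delta t\to0$ and $\theta/(1+\tau)\to\infty$. Let $a^i$ be a coordinate of $a$.

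We first apply \eqref{gibbs} with $\phi(a)=\tau\log\cosh(a^i/\tau)$. Since $\log\cosh u\ge\frac13\min\{u^2,|u|\}$ and $\theta\ge\tau$, we obtain
\begin{equation}\label{small}
\sum_{|a^i|\le\theta}\pi_k(a)|a^i|^2\le3\theta(F_k+C_1)\le C\theta F_k .
\end{equation}
Next we take $\phi(a)=\rho|a^i|\mathbf 1_{\{|a^i|>\theta\}}$. For $u\ge1$ we have $e^u-1\le3e^{-u}(\cosh2u-1)$. Therefore, for $n$ large and $\eta=3e^{-\rho\theta/\tau}\le1$,
\[
e^{\phi(a)/\tau}\le1-\eta+\eta\cosh(2\rho a^i/\tau).
\]
Using $\sum_aw(a)\le1$, we deduce that
\[
\tau\log\sum_aw(a)e^{\phi(a)/\tau}\le\tau\eta\,(e^{C_\rho/\tau}-1)\le3C_\rho\,e^{(C_\rho-\rho\theta)/\tau}\to0 .
\]
Thus, for $n$ large,
\begin{equation}\label{large}
\sum_{|a^i|>\theta}\pi_k(a)|a^i|\le2F_k/\rho .
\end{equation}

An increment of $Z$ is the sum of $\Delta t\,B(t_k,X_k)(a_k-\bar a_k)$ and of a centered rounding error of size $O(\Delta x)$. We split each coordinate of $a_k$ at the level $\theta$. The large parts are estimated in $L^1$ by \eqref{large}. The small parts and the rounding errors are estimated in $L^2$ by \eqref{small} and Doob's inequality. With $C$ independent of $\rho$, this gives
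\[
\EE Z^*\le C\Big(\rho^{-1}\EE\Theta+\sqrt{\theta\Delta t\,\EE\Theta}+\Delta x/\sqrt{\Delta t}\Big)
\]
for $n$ large. Since $\rho$ is arbitrary and $\EE\Theta\ge T$, \eqref{noise} follows.

\smallskip\noindent{\it Step 3: compactness.}
For linear $\phi$, \eqref{gibbs} reads
\begin{equation}\label{fenchel}
q\cdot\bar a_k\le F_k+h_{k,X_k}(q).
\end{equation}
Hence, for every $\rho\ge1$ and $n$ large,
\begin{equation}\label{ui}
|\bar a_k|\le\sqrt r\,(F_k+C_\rho)/\rho .
\end{equation}
Let $\gamma^n$ be the interpolation of $(X_k)$. By \eqref{doob}, \eqref{ui}, and Gr\"onwall's lemma,
\begin{equation}\label{apriori}
\begin{aligned}
\|\gamma^n\|_\infty&\le C'_\rho+C(\Theta/\rho+Z^*),\\
|\gamma^n(t)-\gamma^n(s)|&\le(C'_\rho+C\|\gamma^n\|_\infty)|t-s|+C(\Theta/\rho+Z^*),
\end{aligned}
\end{equation}
where $C$ does not depend on $\rho$. Moreover,
\begin{equation}\label{value}
\EE[\Theta+g(X_N,M_N)]=\EE[V_0(X_0)+Tc_n].
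\end{equation}
Together with \eqref{upper} for $\alpha=0$ and {\bf(H2)}, this gives $\EE\Theta\le C(1+\EE|X_N|)$. Taking $\rho$ large in \eqref{apriori} and using \eqref{noise}, we conclude that $\EE\Theta$ is bounded and that $\EE Z^*\to0$.

Since $\rho$ is arbitrary, \eqref{apriori} now shows that $(\xi^n)$ is tight and that $\|\gamma^n\|_\infty$ is uniformly integrable. Therefore $(\xi^n)$ is relatively compact in $\cP_1(\Gamma)$.

\smallskip\noindent{\it Step 4: identification of the limit.}
Suppose that $\xi^n\to\xi$ along a subsequence, and set $m(t)=e_t\sharp\xi$. Then $m(0)=m_0$ and $\max_kd_1(M_k,m(t_k))\to0$. Let $v(x)$ be the value of \eqref{oc} from the initial point $x$, with running cost $\bar\ell$ and controls in $\cU$. The controls of Step 1 are dense in $L^p([0,T];\cU)$, and the cost is continuous on this space. The right-hand side of \eqref{upper} for $\alpha=0$ is bounded. Hence \eqref{upper}, \eqref{value}, and Fatou's lemma yield
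\begin{equation}\label{limsup}
\limsup_n\EE[\Theta+g(X_N,M_N)]\le\int v\,\dd m_0 .
\end{equation}

By Skorokhod's theorem, we may assume that $\gamma^n\to\gamma$ almost surely, where $\gamma$ has law $\xi$. Note that $\bar a_k$, $\Theta$, and $Z^*$ are functions of $\gamma^n$. After another extraction, $Z^*\to0$ almost surely. Set $\Xi=\liminf_n[\Theta+g(X_N,M_N)]$. By \eqref{limsup} and Fatou's lemma, $\EE\Xi\le\EE v(\gamma(0))$.

Fix an outcome for which these convergences hold and $\Xi<\infty$, and a subsequence which realizes the lower limit. By \eqref{ui}, the step functions with values $\bar a_k$ are uniformly integrable on $[0,T]$. We may thus assume that they converge weakly in $L^1$ to some $\alpha$. Passing to the limit in \eqref{doob}, we see that $\gamma$ is the trajectory of $\alpha$. By \eqref{fenchel} and {\bf(C1)}, for every step function $q(\cdot)$,
\[
\Xi\ge\int_0^T\big[q(t)\cdot\alpha(t)-\bar h(t,q(t),\gamma(t),m(t))\big]\dd t+g(\gamma(T),m(T)).
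\]
This extends to bounded measurable $q(\cdot)$ by dominated convergence, and the supremum over such functions can be taken pointwise in $t$ \cite{Roc}. Since $\bar\ell$ is convex in $a$, it follows that $\alpha\in L^p([0,T];\cU)$ and that
\[
\Xi\ge\int_0^T\bar\ell(t,\alpha(t),\gamma(t),m(t))\,\dd t+g(\gamma(T),m(T))\ge v(\gamma(0)).
\]
As $\EE\Xi\le\EE v(\gamma(0))$, both inequalities are equalities almost surely. Thus $\xi$ is an equilibrium of $(\bar\ell,\cU)$.
\end{proof}

The next lemma provides the converse direction. The natural test would be a linear terminal cost. Since {\bf(H2)} excludes it, a tail estimate is needed.

\begin{lemma}\label{lem:nec}
In the setting of Theorem~\ref{thm:main}, if the scheme converges for all data in $\mathcal D$, then \eqref{consistent} holds.
\end{lemma}

\begin{proof}
Fix $z\in\RR^r$ and a bounded Lipschitz function $G$ on $\RR^r$. Take $A=(-z,0)$, $B_2=0$, $f=0$, $m_0=\delta_0$, and $g(x)=G(\mathrm x_1+Tz)$. Let $\PP$ be the law under which $a_0,\dots,a_{N-1}$ are independent with law $\pi^{R_n}_{0,z}$, let $\EE$ be its expectation, and set $S=\Delta t\sum_ka_k$. By the equality case in \eqref{gibbs}, the optimal probabilities in \eqref{dpp} are $\exp\{(V_k(X_k)-V_{k+1}(X_{k+1})-\Delta tL(a_k))/\eps\}$. Multiplying them, we see that the law of the controls of the scheme has a density proportional to $e^{-G(S)/\eps}$ with respect to $\PP$. In the continuous problem, Jensen's inequality shows that, for an optimal control, $y=\int_0^T\alpha\,\dd t$ minimizes $I+G$, where $I(y)=T(L(y/T)-\min L)$.

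Set $\Phi_n(s)=-\eps\log\EE e^{-sG(S)/\eps}$ and $\Phi(s)=\min(I+sG)$. The concave function $\Phi$ is differentiable at almost every $s$, and at such $s$ all minimizers $y$ satisfy $G(y)=\Phi'(s)$. The derivative $\Phi_n'(s)$ is the mean of $G(S)$ for the scheme with $sG$ in place of $G$. Hence $\Phi_n'\to\Phi'$ almost everywhere and boundedly. Integrating over $[0,1]$, we get
\begin{equation}\label{laplace}
-\eps\log\EE e^{-G(S)/\eps}\to\min(I+G).
\end{equation}

We claim that, for every $q$, the quantity
\begin{equation}\label{mgf}
\eps\log\EE e^{q\cdot S/\eps}=T\big(\hh_n^{R_n}(q,z)-\hh_n^{R_n}(0,z)\big)
\end{equation}
is bounded from above. Let $R'_n=\min\{R_n,\sqrt{\Delta t+\Delta x+\eps}/\Delta t\}$. This sequence satisfies \eqref{R}, and $R'_n\Delta t\to0$. Define $\PP'$ and $\EE'$ as above, with $R'_n$ in place of $R_n$. By Lemma~\ref{lem:tail}, this changes \eqref{mgf} by $o(1)$, and $\PP'\le e^{o(1)/\eps}\,\PP$.

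Set $U_k=\Delta t\sum_{j<k}q\cdot a_j$ and $K=4+\max_y\{31|q\cdot y|-I(y)\}$. Markov's inequality and \eqref{laplace} with $G(y)=-31\min\{|q\cdot y|,K\}$ give
\[
\PP'(|U_N|\ge K)\le e^{-(30K+4+o(1))/\eps}.
\]
Partial sums of independent and identically distributed variables satisfy Montgomery-Smith's inequality $\PP'(\max_k|U_k|>t)\le9\,\PP'(|U_N|>t/30)$; see \cite[Theorem 1.1.5]{PG}. Hence $\PP'(\max_k|U_k|>30K)\le e^{-(30K+2)/\eps}$ for $n$ large. Under $\PP'$ the increments of $U$ are eventually bounded by $1$, so the strong Markov property gives
\[
\PP'\big(|U_N|>j(30K+1)\big)\le e^{-j(30K+2)/\eps}\quad\text{for all integers }j\ge0 .
\]
Summing over $j$, we obtain $\EE'e^{U_N/\eps}\le2e^{(30K+1)/\eps}$, which proves the claim.

Finally, let $G(y)=-\max\{-K',\min\{q\cdot y,K'\}\}$. Then
\[
\big|\EE e^{q\cdot S/\eps}-\EE e^{-G(S)/\eps}\big|\le e^{-K'/\eps}\big(1+\EE e^{2q\cdot S/\eps}\big).
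\]
For $K'$ large, \eqref{laplace} and the claim for $2q$ show that \eqref{mgf} converges to $\max_y\{q\cdot y-I(y)\}=T(H(q)-H(0))$. We conclude with Lemma~\ref{lem:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(i) By Gr\"onwall's lemma, the sets $\cS_k$ lie in a fixed compact set \cite[Lemma 3.1]{GS}. On this set $B_1^{-1}$ is bounded, and $\ell$ is uniformly continuous for controls in $\cU_R$ and measures supported there. We apply Proposition~\ref{prop:crit} with $\bar\ell=\ell$, $\cU=\cU_R$, and $c_n=-r\tau\log\lambda$.

The set $\cA_k(x)$ has at most $C\lambda^{-r}$ elements. Hence $h_{k,x}\le\bar h+\tau\log C$, which gives {\bf(C1)}. For {\bf(C2)}, let $\pi^a_{k,x}$ be uniform on the points $a'\in\cA_k(x)$ such that $B_1(t_k,x)(a'-a)\in\cU_{\lambda+\tau}$. For $n$ large there are at least $((\lambda+\tau)/\lambda)^r$ such points, and they lie within $C(\lambda+\tau)$ of $a$. Therefore
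\[
F_{k,x}(\pi^a_{k,x})\le\ell(t_k,a,x,M_k)+o(1)-r\tau\log(\lambda+\tau),
\]
and the last term is at most $-r\tau\log\tau\to0$. The result follows from Remark~\ref{rem:C}.

(ii) The terminal cost is linear on $\cS_N$, so the controls of the scheme are independent with law $\pi^R_{q,0}$. The only optimal trajectory is $t\mapsto qt$. Convergence would thus imply $\mean(\pi^R_{q,0})\to q$. Take a subsequence along which $(\lambda_n,\tau_n)\to(\lambda_\infty,\tau_\infty)\in[0,\infty]^2\setminus\{(0,0)\}$ and the uniform laws on $\lambda_n\ZZ\cap[-R,R]$ converge to some $\nu$.

If $\tau_\infty=0$, the mean tends to $0$ whenever $0<q<\min\{1,\lambda_\infty/2\}$. If $\tau_\infty>0$, it tends to the mean of the probability measure proportional to $e^{(qa-a^2/2)/\tau_\infty}\nu(\dd a)$. This is a bounded analytic function of $q\in\RR$, so it cannot equal $q$ on all of $(-1,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
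The necessity in (i) and (ii) follows from Lemma~\ref{lem:nec} and Proposition~\ref{prop:class}. For the remaining assertions we apply Proposition~\ref{prop:crit} with $\cU=\RR^r$. In each case $\Delta x^2=o(\Delta t)$. With $z=-A_1(t_k,x)$, we have $|z|\le C(1+|x|)$ and
\begin{equation}\label{link}
\begin{aligned}
h_{k,x}(q)&=\hh^{R_n}(q,z)-r\tau\log\lambda-c_n-f(t_k,x,M_k),\\
F_{k,x}(\pi^{R_n}_{q,z})&=q\cdot\mean(\pi^{R_n}_{q,z})-h_{k,x}(q).
\end{aligned}
\end{equation}
By \eqref{R} and Lemma~\ref{lem:tail}, uniformly in $z$ we have $\hh^{R_n}=\hh+o(1)$ and, for $n$ large,
\begin{equation}\label{trunc}
\begin{gathered}
|\mean(\pi^{R_n}_{q,z})-\mean(\pi_{q,z})|\le o(1)\big(1+|\mean(\pi_{q,z})|\big),\\
\Var(\pi^{R_n}_{q,z})\le2\Var(\pi_{q,z}).
\end{gathered}
\end{equation}

{\it Sufficiency of \eqref{cold}, for any $L$.} Take $\bar\ell=\ell$ and $c_n=-r\tau\log\lambda$. Given $q$ and $\delta>0$, Lemma~\ref{lem:tail} provides a fixed $R'$ such that, for $n$ large,
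\[
\hh(q,z)\le\hh^{R'}(q,z)+\delta\le H(q)+r\tau\log(3R')+\delta .
\]
This proves {\bf(C1)}. Condition {\bf(C2)} is checked as in the proof of Theorem~\ref{thm:fixed}, and the estimates are uniform in $x$ by {\bf(S)}.

{\it Sufficiency of \eqref{hot}, for quadratic $L$.} Passing to a subsequence, we may assume that either $\tau_n\to0$ or $\inf_n\tau_n>0$. In the first case \eqref{cold} holds. In the second case $\sigma_n\to\infty$, and we take $\bar\ell=\ell$ and $c_n=\mathsf c-r\tau\log\lambda$, with $\mathsf c$ as in Lemma~\ref{lem:poisson}. Since $\psi\le0$, {\bf(C1)} holds.

Given $a$, let $q=\nabla L(a)$ and $\pi^a_{k,x}=\pi^{R_n}_{q,z}$. By Lemma~\ref{lem:poisson}, $\sup|D^2\psi|\to0$, and hence
\begin{gather*}
\hh(q,z)=H(q)+\mathsf c+o(1)|a-z|^2,\\
|\mean(\pi_{q,z})-a|=|Q^{-1}\nabla\psi(a-z)|\le o(1)|a-z|,\qquad\Delta t\Var(\pi_{q,z})\le C\eps .
\end{gather*}
Since $q\cdot a-H(q)=L(a)$, {\bf(C2)} follows from \eqref{link} and \eqref{trunc}.

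{\it Proof of {\rm(iii)}.} Take $\bar\ell=L_{\tau_\infty}+f$, $c_n=-r\tau\log\lambda$, and $\pi^a_{k,x}=\pi^{R_n}_{q,z}$ with $q=\nabla L_{\tau_\infty}(a)$. Then {\bf(C1)} and {\bf(C2)} follow from \eqref{riemann}, \eqref{link}, and \eqref{trunc}.
\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We prove Theorem~\ref{thm:rigid}. We first show that $L$ is asymptotically quadratic at infinity, and we then use a martingale to bring this information back to a given point. Three known results are needed.

\begin{enumerate}[{\rm(a)}]
\item A convex viscosity solution of $\det D^2u=\kappa$ in $\RR^r$, with $\kappa>0$ constant, is a quadratic polynomial. This form of the J\"orgens--Calabi--Pogorelov theorem is \cite[Theorem 1.1]{CL}. It is elementary for $r=1$.
\item If a probability measure $\nu$ has density $e^{-U}$ with $U\in C^2$ and $D^2U>0$, then its covariance matrix is at most $\int(D^2U)^{-1}\dd\nu$ \cite[Theorem 4.1]{BL}.
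\item A log-concave probability measure $\nu$ with mean $b$ satisfies $\int|a-b|^4\dd\nu\le C\Var(\nu)^2$, with an absolute constant $C$. This is a consequence of Borell's lemma \cite[Theorem 2.4.6]{BGVV}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Replacing $L$ by $L/\tau$, we may assume that $\int e^{q\cdot a-L(a)}\dd a=\mathcal Ze^{H(q)}$ for all $q$, with $\mathcal Z>0$ constant. Then $H$ is smooth, and its gradient and Hessian are the mean and the covariance matrix of the density proportional to $e^{q\cdot a-L(a)}$. In particular $D^2H>0$. Since $H$ is superlinear, $\nabla H$ is a diffeomorphism of $\RR^r$. Hence $L=H^*$ is smooth and $\nabla L=(\nabla H)^{-1}$. Set
\[
\mathcal B(a,b)=L(a)-L(b)-\nabla L(b)\cdot(a-b).
\]
Taking $q=\nabla L(b)$, we obtain
\begin{equation}\label{bal}
\int_{\RR^r}e^{-\mathcal B(a,b)}\dd a=\mathcal Z\quad\text{for all }b\in\RR^r .
\end{equation}
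Moreover, the probability measure $P(b,\dd a)=\mathcal Z^{-1}e^{-\mathcal B(a,b)}\dd a$ has mean $b$ and covariance matrix $\Sigma(b)=D^2L(b)^{-1}$.

\smallskip\noindent{\it Step 1: $p=2$.}
If $p<2$, then for every $\delta>0$ the function $L-\frac\delta2|\cdot|^2$ has a maximum point $b$. Thus $\mathcal B(a,b)\le\frac\delta2|a-b|^2$, and \eqref{bal} gives $\mathcal Z\ge(2\pi/\delta)^{r/2}$. This is false for small $\delta$. If $p>2$, the same function has a minimum point, and we get $\mathcal Z\le(2\pi/\delta)^{r/2}$, which is false for large $\delta$. Hence $p=2$ and, by convexity, $|\nabla L(a)|\le C(1+|a|)$.

\smallskip\noindent{\it Step 2: behavior at infinity.}
Set $u_\rho(x)=\rho^{-2}L(\rho x)$. Every sequence $\rho\to\infty$ has a subsequence along which $u_\rho$ converges locally uniformly to a convex function $u$ with $\underline\ell|x|^2\le u\le\overline\ell|x|^2$. We claim that $u$ is a viscosity solution of $\det D^2u=\kappa$, where $\kappa=(2\pi)^r/\mathcal Z^2$.

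It suffices to test with quadratic polynomials $\phi$ with Hessian $Q>0$ such that $u-\phi$ has a strict local extremum at some $x_0$. Then there are $\delta>0$ and points $x_\rho\to x_0$ such that $x_\rho$ is an extremum of the same type for $u_\rho-\phi$ on the ball of radius $\delta$ around $x_\rho$. Let $b=\rho x_\rho$.

In the case of a maximum, $\mathcal B(b+y,b)\le\frac12y\cdot Qy$ for $|y|\le\delta\rho$. Letting $\rho\to\infty$ in \eqref{bal}, we get $\mathcal Z\ge(2\pi)^{r/2}(\det Q)^{-1/2}$, that is, $\det Q\ge\kappa$. In the case of a minimum, $\mathcal B(b+y,b)\ge\frac12y\cdot Qy$ for $|y|\le\delta\rho$. By convexity, $\mathcal B(b+y,b)\ge c\delta\rho|y|$ for all other $y$, and we get $\det Q\le\kappa$. This proves the claim.

By (a) and the bounds on $u$, we conclude that
\begin{equation}\label{blow}
u(x)=\tfrac12x\cdot Qx,\quad\text{with}\quad Q\ge2\underline\ell\,\mathrm{Id}\quad\text{and}\quad\det Q=\kappa .
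\end{equation}
By convexity, $\nabla u_\rho(x)\to Qx$ locally uniformly. At this stage $Q$ may depend on the subsequence.

Set $J(x,y)=(y-x)\cdot(\nabla L(y)-\nabla L(x))\ge0$. For every $\delta>0$ there is $C_\delta$ such that
\[
J(x,y)\ge2\underline\ell|y-x|^2-\delta(|x|^2+|y|^2)-C_\delta\quad\text{for all }x,y .
\]
Indeed, along a sequence of counterexamples we would have $\rho^2=|x|^2+|y|^2\to\infty$, and dividing by $\rho^2$ would contradict \eqref{blow}. Using $|y|^2\le2|x|^2+2|y-x|^2$ and changing $\delta$ and $C_\delta$, we get, for every $\delta>0$,
\begin{equation}\label{mono}
|y-x|^2\le\underline\ell^{-1}J(x,y)+\delta|x|^2+C_\delta .
\end{equation}

\smallskip\noindent{\it Step 3: two martingales.}
Integration by parts gives
\begin{gather*}
\int(\nabla L(a)-\nabla L(b))\,P(b,\dd a)=0,\\
\int(a-b)\otimes(\nabla L(a)-\nabla L(b))\,P(b,\dd a)=\mathrm{Id}.
\end{gather*}
Set $s(b)=\operatorname{tr}\Sigma(b)$. By \eqref{mono} with $\delta=1$ and by (c),
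\begin{equation}\label{mom}
s(b)\le C(1+|b|^2)\quad\text{and}\quad\int|a-b|^4P(b,\dd a)\le Cs(b)^2 .
\end{equation}
Let $(W_k)$ be the Markov chain with kernel $P$, and write $\EE_b$ for the expectation when $W_0=b$. By \eqref{mom}, each $W_k$ has a finite fourth moment. Both $W_k$ and $\nabla L(W_k)$ are martingales, and orthogonality of their increments gives
\begin{equation}\label{cross}
\EE_b\big[(W_k-b)\otimes(\nabla L(W_k)-\nabla L(b))\big]=k\,\mathrm{Id}.
\end{equation}
By (b), $\Sigma(b)\le\int\Sigma(a)P(b,\dd a)$. Iterating this inequality, we obtain
\begin{equation}\label{sub}
\EE_b\big[(W_k-b)\otimes(W_k-b)\big]=\sum_{j<k}\EE_b\Sigma(W_j)\ge k\,\Sigma(b).
\end{equation}
On the other hand, \eqref{mono} and the trace of \eqref{cross} give, for $k\ge1$ and a new constant $C_\delta$,
\begin{equation}\label{second}
\sum_{j<k}\EE_bs(W_j)=\EE_b|W_k-b|^2\le C_\delta k+\delta|b|^2 .
\end{equation}

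\smallskip\noindent{\it Step 4: a bound on fourth moments.}
Fix $b$. For $k\ge1$, set
\[
\mathcal V=\sum_{j<k}s(W_j),\quad\mathcal F=\EE_b(1+|W_k|^2)^2,\quad\mathcal E=\sum_{j<k}\EE_b\big[(1+|W_j|^2)s(W_j)\big].
\]
These quantities have finite expectations by \eqref{mom}. Taylor's formula for $x\mapsto(1+|x|^2)^2$, the martingale property, and \eqref{mom} give
\[
\mathcal F\le(1+|b|^2)^2+C_0\,\mathcal E,
\]
where $C_0$ does not depend on $k$ or $\delta$. By the Markov property and \eqref{second},
\[
\EE_b\mathcal V^2\le2\sum_{j<k}\EE_b\Big[s(W_j)\sum_{j\le i<k}s(W_i)\Big]\le2C_\delta k\,\EE_b\mathcal V+2\delta\,\mathcal E .
\]
Since $|W_j|^2$ is a submartingale, we also have $\mathcal E\le\EE_b[(1+|W_k|^2)\mathcal V]\le(\mathcal F\,\EE_b\mathcal V^2)^{1/2}$. Choose $\delta=1/(4C_0)$. As $\EE_b\mathcal V=O(k)$ by \eqref{second}, we obtain
\[
\mathcal E^2\le(C+C_0\,\mathcal E)\Big(Ck^2+\frac{\mathcal E}{2C_0}\Big).
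\]
Hence $\mathcal E=O(k^2)$, and therefore $\EE_b|W_k|^4=O(k^2)$.

\smallskip\noindent{\it Step 5: conclusion.}
Choose a sequence of integers $k\to\infty$ along which $u_{\sqrt k}$ converges, and let $Q$ be the matrix in \eqref{blow}. This choice does not depend on $b$. The local uniform convergence of $\nabla u_{\sqrt k}$, the linear growth of $\nabla L$, and Step 4 imply that
\[
\EE_b|\nabla L(W_k)-QW_k|^2=o(k).
\]
Inserting this in \eqref{cross}, we find that $k^{-1}\EE_b[(W_k-b)\otimes(W_k-b)]\to Q^{-1}$. By \eqref{sub}, $\Sigma(b)\le Q^{-1}$.

Thus $D^2L\ge Q$ everywhere, and so $\mathcal B(a,0)\ge\frac12a\cdot Qa$. By \eqref{bal} and $\det Q=\kappa$, the continuous functions $e^{-\mathcal B(a,0)}$ and $e^{-a\cdot Qa/2}$ have the same integral. They are therefore equal, and $L$ is quadratic.
\end{proof}

\end{document}
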